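# The Many-User Limit of Linear Coded Caching: A Square-Root Threshold for the Optimality of Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In shared-link coded caching, a server with $N$ files serves $K$ users, each of which can cache $M$ files. Wan, Tuninetti and Piantanida, and Yu, Maddah-Ali and Avestimehr, determined the optimal load under uncoded cache placement. This paper allows the caches to hold arbitrary linear combinations of the library, within and across files. Its main results concern the limit $K\to\infty$ with $N$ fixed.

First, a converse bound is derived for linear placement and unrestricted delivery. It shows that the limiting load of uncoded placement, $\sum_{i=1}^N(1-M/N)^i$, remains optimal for all $M\ge\overline M_N$. The explicit threshold $\overline M_N$ is at most $N/2$, and is at most $\sqrt N+1+o(1)$ as $N\to\infty$. For every positive $M$ below $\sqrt N-o(1)$, linear placement is strictly better than uncoded placement.

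Second, exchanging caches and transmissions gives the exact limiting load for small caches when both phases are linear. The limiting tradeoff of linear schemes is thereby determined outside one memory interval of length at most $3+o(1)$, and to within $O(N^{-1/2})$ inside it. For two files it is determined everywhere, and uncoded placement is optimal among linear placements for every finite $K$ when $M\ge1$.

## I. Introduction

Storage near the users lets a network move traffic from busy hours to quiet ones. Maddah-Ali and Niesen [1] showed that it also creates multicast opportunities: if the caches are filled suitably, one coded transmission helps many users with different requests.

The optimal memory-load tradeoff is known for all parameters when the caches contain plain copies of file bits [2], [3]. The converse in [2] splits each file according to which users store each bit, and then applies the acyclic index coding bound. A coded placement admits no such splitting, and it is known to help when the caches are small. This paper asks how large the caches must be before linear coding stops helping, when there are many more users than files.

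### A. Past Work

*Uncoded placement.* Wan, Tuninetti and Piantanida [2] proved the converse recalled in Section II-C. Yu, Maddah-Ali and Avestimehr [3] gave a matching binary linear scheme for all $N$ and $K$.

*Unrestricted placement.* The uncoded load is optimal to within a factor $2.00884$ [4]. Exact results are available for few users, for very small caches and for large caches [4]–[7]. For fixed $N$ and growing $K$, the memory ranges that they cover shrink to the endpoints $M=0$ and $M=N$. For example, with $N=2$ and $K\ge5$, the recent account in [8] lists only $M\le1/K$ and $M\ge2-4/K$ as settled.

*Structured coded placement.* Linear schemes that beat uncoded placement appear in [6], [7], [9], [10]. Tight converses under linearity are known for three-user systems [11], [12], and converses for row-wise placement are given in [8]. To our knowledge, for $N\ge2$ the many-user limit of the optimal linear load was not known at any $0<M<N$.

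*Borrowed tools.* Our decoding step is the subspace form of the acyclic argument in [2], [3]. We combine it with the standard uncrossing of a submodular function. Iterated sums and intersections of subspaces were used in a similar spirit for linear regenerating codes [13], [14]. Averaging over file orders is the argument behind Han's inequality [15], and is used for caching in [4]. Exchanging caches and transmissions was proposed in [16] for private caching with two users and two files.

### B. Main Contributions

Let $f(M)=\sum_{i=1}^N(1-M/N)^i$. The table summarizes the results. In the rows with $K\to\infty$, that limit is taken before any asymptotics in $N$.

| Setting | Schemes allowed | Result |
|---|---|---|
| $K\to\infty$, $M\ge\overline M_N$ | linear placement, any delivery | optimal load is $f(M)$ |
| $K\to\infty$, $M\le f(\overline M_N)$ | both phases linear | optimal load is $f^{-1}(M)$ |
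| $K\to\infty$, remaining $M$ | both phases linear | load within $O(N^{-1/2})$; exact if $N=2$ |
| $N=2$, any $K$, $M\ge1$ | linear placement, any delivery | uncoded placement is optimal |

The first and last rows extend the converse of [2] from uncoded to linear placement. The second row covers a range in which coded placement is strictly better. No claim is made about nonlinear placement.

### C. Paper Outline

Section II gives the model and two lemmas on subspaces. Section III proves the converse bounds. Section IV derives the many-user tradeoff, and Section V concludes. Auxiliary proofs are in the appendices.

## II. System Model and Some Known Results

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$, and set $0^0=1$. Throughout, $N\ge2$ and
$$P(q)=q+q^2+\dots+q^N,\qquad f(M)=P(1-M/N).$$
The function $f$ is a decreasing bijection of $[0,N]$. When files have $B$ bits, $|A|=\dim(A)/B$ denotes the normalized dimension of a subspace $A$.

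### B. The Caching Problem: Definition

The library $F=(F_1,\dots,F_N)$ is uniform on $L_0=(\mathbb F_2^B)^N$. User $k\in[K]$ stores a function $Z_k$ of $F$. Once the demand $\mathbf d\in[N]^K$ is announced, the server broadcasts a function $X_{\mathbf d}$ of $F$. User $k$ must recover $F_{d_k}$ from $(X_{\mathbf d},Z_k,\mathbf d)$.

A pair $(M,R)$ is achievable if, as $B\to\infty$, there are schemes with caches of at most $(M+o(1))B$ bits, transmissions of at most $(R+o(1))B$ bits, and vanishing error probability for every demand.

The *placement is linear* if every $Z_k$ is a linear function of $F$. The *scheme is linear* if every $X_{\mathbf d}$ is linear too. The optimal loads for linear placement, linear schemes and uncoded placement are denoted by $R_{\rm lp}(K,M)$, $R_{\rm lin}(K,M)$ and $R_{\rm u}(K,M)$. Each is nondecreasing in $K$. Their limits as $K\to\infty$ are denoted by $R^\infty_{\rm lp}(M)$, $R^\infty_{\rm lin}(M)$ and $R^\infty_{\rm u}(M)$.

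The converse proofs below work unchanged over any finite field.

### C. Uncoded Placement: The Optimal Load

By [2, Theorems 3 and 4] and [3], $R_{\rm u}(K,\cdot)$ is the convex piecewise linear function through the points $(Nt/K,c_t)$, $t\in[0:K]$, where
$$c_t=\frac{\binom K{t+1}-\binom{K-\min(K,N)}{t+1}}{\binom Kt}=\sum_{i=1}^{\min(K,N)}\frac{\binom{K-t}{i}}{\binom Ki}.\tag{1}$$
It is attained by a binary linear scheme [3].

If $t$ is binomial with parameters $K$ and $M/N$, the $i$th summand in (1) has mean $(1-M/N)^i$. Also, $c_t-P(1-t/K)\to0$ uniformly in $t$ as $K\to\infty$. Hence
$$R_{\rm lp}(K,M)\le R_{\rm lin}(K,M)\le R_{\rm u}(K,M)\le f(M)=R_{\rm u}^\infty(M).\tag{2}$$

### D. Mapping a Linear Placement into a Family of Subspaces

Consider a scheme with linear placement, taken from a sequence that achieves $(M,R)$. Let $U_k\subseteq L_0$ be the kernel of the map $F\mapsto Z_k$. By the definitions and Fano's inequality, there is a $\delta$, vanishing as $B\to\infty$, such that for all $k$ and $\mathbf d$,
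$$|U_k|\ge N-M-\delta,\qquad H(X_{\mathbf d})\le(R+\delta)B,\qquad H(F_{d_k}\mid X_{\mathbf d},Z_k)\le\delta B.$$

For a fixed demand and a subspace $A\subseteq L_0$, define
$$\rho(A)=\frac1B\,H(X_{\mathbf d}\mid F+A),$$
where $F+A$ is the coset of $A$ that contains $F$.

**Lemma 1.** The function $\rho$ is nondecreasing, takes values in $[0,R+\delta]$, and satisfies
$$\rho(A)+\rho(A')\ge\rho(A+A')+\rho(A\cap A').\tag{3}$$
If $A\subseteq U_k$ and $A^\circ=\{w\in A:w_{d_k}=0\}$, then
$$\rho(A)\ge|A|-|A^\circ|+\rho(A^\circ)-\delta.\tag{4}$$

Iterating (4) gives the acyclic bound. That bound is too weak for coded placement, because kernels in general position have small intersections. We will therefore rearrange the kernels into a chain between decoding steps.

Given subspaces $V_1,\dots,V_n$ of $A$, put $G_p^0=A$, put $G_p^l=\{0\}$ for $l>p\ge0$, and define
$$G_{p+1}^l=G_p^l+\big(G_p^{l-1}\cap V_{p+1}\big),\qquad l\in[p+1].\tag{5}$$
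If the $V_k$ are coordinate subspaces, $G_p^l$ is spanned by the coordinates that lie in at least $l$ of $V_1,\dots,V_p$.

**Lemma 2.** For every $p\in[n]$,
$$\sum_{l=1}^p|G_p^l|=\sum_{k=1}^p|V_k|,\qquad\sum_{l=1}^p\rho(G_p^l)\le\sum_{k=1}^p\rho(V_k).\tag{6}$$
Moreover, there are $\omega_0,\dots,\omega_n\ge0$ with
$$\sum_m\omega_m=|A|,\qquad\sum_m m\,\omega_m=\sum_{k=1}^n|V_k|,\qquad\sum_m\binom m2\omega_m=\sum_{p=1}^{n-1}\sum_{l=1}^p|G_p^l\cap V_{p+1}|.\tag{7}$$

The two lemmas are proved in Appendices A and B.

## III. Converse Bound for Linear Cache Placement

### A. Theorem Statement

For $q\in[0,1]$ and $j\in[N-1]$, let
$$a_j=\frac1j\sum_{m=2}^{j+1}mq^{m-1},\qquad b_j=\sum_{m=2}^{j+1}\frac{m(m-1)q^{m-1}}{j+2-m}.$$
Call $q$ *admissible* if there are numbers $0\le\varphi_0\le\dots\le\varphi_{N-1}=1$ such that
$$a_j\varphi_{j-1}+b_j(\varphi_j-\varphi_{j-1})\le1\qquad\text{for all }j\in[N-1].\tag{8}$$

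Every $q\le1/2$ is admissible: take $\varphi_j\equiv1$ and use $mq^{m-1}\le1$. Since $a_j$ and $b_j$ are continuous and increasing in $q$, the admissible values form a closed interval $[0,q_N]$. Define
$$\overline M_N=N(1-q_N)\le N/2.$$
Define also
$$\sigma_1=1,\qquad\sigma_{j+1}=1+\sigma_j-\frac{\sigma_j^2}{4j}.$$

**Theorem 1.** Let $K\ge2N$, $n=\lfloor K/N\rfloor$ and $\varepsilon=\frac1{4(n-1)}$. If $(M,R)$ is achievable with linear placement and arbitrary delivery, then for every admissible $q$,
$$R\ge P(q)+P'(q)\Big(1-\frac MN-q\Big)-\varepsilon NP'(q).\tag{9}$$
In addition,
$$M+R\ge\sigma_N-\varepsilon\binom N2.\tag{10}$$

Apart from its last term, which vanishes as $K\to\infty$, the right side of (9) is the tangent to $f$ at $M=N(1-q)$. For two files, the method also gives an exact result at finite $K$.

**Theorem 2.** If $N=2$, $K\ge2$ and $2\lfloor K/2\rfloor/K\le M\le2$, then $R_{\rm lp}(K,M)=R_{\rm u}(K,M)$.

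We prove Theorem 2 first, since it shows how the two lemmas work together.

### B. An Example: Two Files

Number the users and the two files in independent uniformly random orders. Let $L_1$ be the space of libraries whose first file is zero, and set
$$x=\tfrac12\mathbb E|U_k|,\qquad y=\mathbb E|U_k\cap L_1|.$$
Then $x\ge1-(M+\delta)/2$. Also $y\le x$, because the two possible spaces $L_1$ meet only in zero.

Apply (5) with $A=L_1$, $n=K$ and $V_k=U_k\cap L_1$. For $p\in[K-1]$, consider the demand in which users $1,\dots,p$ request the first file and all others request the second. Applying (4) to $U_1,\dots,U_p$, and then (6), gives
$$p(R+2\delta)\ge\sum_{k=1}^p\big(|U_k|-|V_k|\big)+\sum_{l=1}^p\rho(G_p^l).$$
User $p+1$ requests the second file, so monotonicity and (4) give $\rho(G_p^l)\ge|G_p^l\cap V_{p+1}|-\delta$.

Sum over $p$, use (7), and take expectations:
$$R+3\delta\ge2x-y+\binom K2^{-1}\mathbb E\sum_m\binom m2\omega_m.$$
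Here $\sum_m\omega_m=1$ and $\mathbb E\sum_m m\omega_m=Ky$. For nonnegative integers $m$ and $a$ we have $\binom m2\ge am-\binom{a+1}2$. Therefore
$$R+3\delta\ge2x-\Big(1-\frac{2a}{K-1}\Big)y-\frac{\binom{a+1}2}{\binom K2}.$$

If $a\le(K-1)/2$, we may replace $y$ by $x$. Letting $\delta\to0$ and writing $\nu=1-M/2$, we obtain
$$R\ge\nu+\frac{aK\nu-\binom{a+1}2}{\binom K2}.$$
By (1), this line passes through the uncoded corner points $t=K-a$ and $t=K-a-1$. The values $a\in[0:\lfloor(K-1)/2\rfloor]$ give all segments from $t=\lfloor K/2\rfloor$ to $t=K$. Together with (2), this proves Theorem 2. ∎

### C. Proof of Theorem 1

We remove the files one at a time and rearrange the kernels after each removal.

**Step 1: A random experiment.** Choose the following independently and uniformly:

- an ordering $\pi=(\pi_1,\dots,\pi_N)$ of the files;
- an $N\times n$ array of distinct users;
- for each $i\in[N]$, a pair $(p_i,l_i)$ among the $\binom n2$ pairs with $1\le l\le p\le n-1$.

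The users in row $i$ request file $\pi_i$, and any remaining users request file $1$. The demand, and hence $\rho$, does not depend on the pairs $(p_i,l_i)$.

Let $U_{i,k}$ be the kernel of the user in position $(i,k)$. Let $L_i$ be the space of libraries in which files $\pi_1,\dots,\pi_i$ are zero, so that $|L_i|=N-i$.

For a subspace $A$, let $S_iA$ be the space $G_{p_i}^{l_i}$ obtained from (5) with $V_k=A\cap U_{i,k}$. Then $S_iA\subseteq A$. Since (5) uses only sums and intersections, $A\subseteq A'$ implies $S_iA\subseteq S_iA'$.

No $S_i$ uses the kernel $U_*=U_{N,n}$. For a random subspace $A$, put
$$u(A)=\mathbb E|A\cap U_*|,\qquad v(A)=\mathbb E|A|.$$
Suppose that $A$ is determined by $\pi$ and by the rows and pairs with index below $i$. We claim that, for every real $q$,
$$v(S_iA)=u(A),\qquad u(S_iA)\ge2q\,u(A)-(q^2+\varepsilon)\,v(A).\tag{11}$$

Swapping positions $(i,k)$ and $(N,n)$ of the array shows that $\mathbb E|A\cap U_{i,k}|=u(A)$. Given $p_i$, the index $l_i$ is uniform on $[p_i]$. The equality in (11) thus follows from (6).

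Next, within row $i$ the space $G_p^l$ uses only the first $p$ users. Swapping positions $(i,p+1)$ and $(N,n)$ gives $\mathbb E|G_p^l\cap U_*|=\mathbb E|G_p^l\cap V_{p+1}|$. By (7),
$$u(S_iA)=\mathbb E\sum_m\omega_m\binom m2\Big/\binom n2.$$
With $z=m/n$,
$$\binom m2\Big/\binom n2=z^2-\frac{z(1-z)}{n-1}\ge2qz-q^2-\varepsilon.$$
The first two identities in (7) now give the inequality in (11).

We also need the following form of Han's inequality, proved in Appendix C.

**Lemma 3.** Let $s\in[N]$. Let $A\subseteq L_{s-1}$ be a random subspace such that the law of $(A,\pi)$ is unchanged when $\pi_s,\dots,\pi_N$ are permuted. Put $e_i=\mathbb E|A\cap L_i|$. Then, for $i\in[s:N]$,
$$e_{s-1}-(i-s+1)(e_{s-1}-e_s)\ \le\ e_i\ \le\ \frac{N-i}{N-s+1}\,e_{s-1}.\tag{12}$$

**Step 2: Successive decoding.** Define
$$D_0=L_0,\qquad D_i=S_i(D_{i-1}\cap L_i),\quad i\in[N].$$
The space $D_{s-1}$ lies in $L_{s-1}$ and depends on $\pi$ only through $\pi_1,\dots,\pi_{s-1}$. So Lemma 3 applies to both $D_{s-1}$ and $D_{s-1}\cap U_*$.

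For $k\le p_i$, Lemma 1 gives
$$\rho(D_{i-1})\ge|D_{i-1}\cap U_{i,k}|-|D_{i-1}\cap L_i\cap U_{i,k}|+\rho(D_{i-1}\cap L_i\cap U_{i,k})-\delta.$$
Average over $k\le p_i$, apply (6), and take expectations. This yields
$$\mathbb E\rho(D_{i-1})\ge g_i+\mathbb E\rho(D_i)-\delta,\qquad g_i:=u(D_{i-1})-u(D_{i-1}\cap L_i).\tag{13}$$

For $i\in[0:N-1]$, define
$$x_i=\frac{u(D_i)}{N-i},\qquad y_i=\frac{v(D_i)}{N-i}.$$
These numbers lie in $[0,1]$, with $y_0=1$ and $x_0\ge1-(M+\delta)/N$.

Let $i\in[N-1]$. By (11), $u(D_{i-1}\cap L_i)=(N-i)y_i$. The upper bound in (12), applied to $D_{i-1}\cap U_*$, therefore gives
$$h_i:=x_{i-1}-y_i\ge0.$$
Applied to $D_{i-1}$, it gives $v(D_{i-1}\cap L_i)\le(N-i)y_{i-1}$. Hence (11) implies, for every real $q$,
$$x_i\ge2qy_i-q^2y_{i-1}-\varepsilon.\tag{14}$$

We have $g_i=x_{i-1}+(N-i)h_i$ for $i<N$, and $g_N=x_{N-1}$. Summing (13) gives
$$R+(N+1)\delta\ge\sum_{i=0}^{N-1}x_i+\sum_{r=1}^{N-1}(N-r)h_r.\tag{15}$$

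The numbers $h_r$ come from coding across files. They increase the second sum in (15), but they can decrease the first. The next two steps show that, for admissible $q$, the increase covers the decrease.

**Step 3: A family of lower bounds on $x_i$.** Fix $q\in[0,1]$. Put
$$w_m=mq^{m-1},\qquad T_m(x,y)=w_mx-(m-1)q^my.$$
The function $T_m$ is nondecreasing in $x$ and nonincreasing in $y$. It satisfies
$$T_1(x,y)=x,\qquad T_m(2qx-q^2y,\,x)=T_{m+1}(x,y).\tag{16}$$

We claim that, whenever $1\le s\le i\le N-1$,
$$x_i\ge T_{i+1}(x_0,1)-\sum_{r=1}^{s-1}w_{i-r+2}\,h_r-w_{i-s+2}\frac{(i-s+1)(N-s)}{N-i}\,h_s-\varepsilon P'(q).\tag{17}$$

To prove this, compare $D_i$ with the space obtained by removing files $\pi_s,\dots,\pi_i$ all at once, at stage $s$. That is, let
$$E_{s-1}=D_{s-1}\cap L_i,\qquad E_r=S_rE_{r-1},\quad r\in[s:i].$$
Monotonicity of $S_r$ gives $E_r\subseteq D_r\cap L_i$ by induction. In particular, $u(D_i)\ge u(E_i)$ and $v(E_r)\le N-i$.

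By (11) and (16),
$$T_m\big(u(E_r),v(E_r)\big)\ge T_{m+1}\big(u(E_{r-1}),v(E_{r-1})\big)-\varepsilon w_m(N-i).\tag{18}$$
The two sides of (12) give
$$\begin{aligned}u(E_{s-1})&\ge(N-s+1)x_{s-1}-(i-s+1)g_s\\&=(N-i)x_{s-1}-(i-s+1)(N-s)h_s,\\ v(E_{s-1})&\le(N-i)y_{s-1}.\end{aligned}$$
Apply (18) for $r=i,i-1,\dots,s$ with $m=i-r+1$. Insert the last two estimates and divide by $N-i$:
$$x_i\ge T_{i-s+2}(x_{s-1},y_{s-1})-w_{i-s+2}\frac{(i-s+1)(N-s)}{N-i}\,h_s-\varepsilon\sum_{m=1}^{i-s+1}w_m.$$

For the earlier stages, (14), (16) and $y_r=x_{r-1}-h_r$ give
$$T_m(x_r,y_r)\ge T_{m+1}(x_{r-1},y_{r-1})-w_{m+1}h_r-\varepsilon w_m.$$
Use this for $r=s-1,\dots,1$, again with $m=i-r+1$. Since $\sum_{m=1}^iw_m\le P'(q)$, the claim (17) follows.

**Step 4: Averaging the bounds.** Let $q$ be admissible, and put $\lambda_s=\varphi_{N-s}$, so that $1=\lambda_1\ge\dots\ge\lambda_N\ge0$.

For each $i\in[N-1]$, average (17) over $s\in[i]$. Give weight $\lambda_s-\lambda_{s+1}$ to each $s<i$, and weight $\lambda_i$ to $s=i$. For $r\le i$, the coefficient of $-h_r$ in the result is
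$$w_{i-r+2}\left[\lambda_{r+1}+(\lambda_r-\lambda_{r+1})\frac{(i-r+1)(N-r)}{N-i}\right].$$
This includes the case $r=i$, where the fraction equals one.

Sum over $i\in[r:N-1]$, writing $j=N-r$ and $m=i-r+2$. By (8), the total coefficient of $-h_r$ is
$$j\big[a_j\varphi_{j-1}+b_j(\varphi_j-\varphi_{j-1})\big]\le j=N-r.$$
Since $h_r\ge0$, the second sum in (15) covers all these terms. Hence
$$\begin{aligned}R+(N+1)\delta&\ge\sum_{m=1}^NT_m(x_0,1)-\varepsilon NP'(q)\\&=P(q)+P'(q)(x_0-q)-\varepsilon NP'(q).\end{aligned}$$
Inserting $x_0\ge1-(M+\delta)/N$ and letting $\delta\to0$ proves (9).

**Step 5: The sum bound.** For $j\in[N]$, put
$$Q_j=jy_{N-j}+\sum_{i=N-j+1}^{N-1}(N-i)(x_i-y_i).$$
The right side of (15) equals $Nx_0+\sum_{i=1}^{N-1}(N-i)(x_i-y_i)$. Therefore $M+R+(N+2)\delta\ge Q_N$.

We show by induction that $Q_j\ge\sigma_jy_{N-j}-\varepsilon\binom j2$. Equality holds for $j=1$. With $i=N-j$, we have
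$$Q_{j+1}=Q_j+(j+1)y_{i-1}+jx_i-2jy_i.$$
Use the induction hypothesis, and use (14) with $q=1-\sigma_j/(2j)$. The terms in $y_i$ cancel, leaving
$$Q_{j+1}\ge(j+1-jq^2)y_{i-1}-\varepsilon\binom{j+1}2=\sigma_{j+1}y_{i-1}-\varepsilon\binom{j+1}2.$$
Since $y_0=1$, the case $j=N$ of the induction claim gives (10). ∎

### D. Remarks

*a) Coding within files only.* Suppose that each cache stores a separate linear function of each file. Then every $U_k$ is a direct sum over the files, and $h_1=0$. Taking $s=1$ in (17) gives (9) for every $q\in[0,1]$. In the many-user limit, such placements do not beat uncoded placement at any cache size.

*b) Average load.* Fix a demand in which every file is requested by at least $n\ge2$ users. Permuting its users and files uniformly generates the array and the ordering of Step 1. The proof uses the load only through $\mathbb E\rho(L_0)$. Thus (9) and (10), with this value of $n$, also bound the average load over these permuted demands.

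## IV. Achievable Bound and Optimal Load for Many Users

### A. Theorem Statement

Let $\underline M_N\in(0,N)$ be the unique solution of $P'(1-M/N)=N$. It is the memory size at which $f$ has slope $-1$.

**Theorem 3.** For every $N\ge2$, the many-user limits satisfy the following.

1. If $\overline M_N\le M\le N$, then $R^\infty_{\rm lp}(M)=R^\infty_{\rm lin}(M)=f(M)$.
2. If $0\le M\le f(\overline M_N)$, then $R^\infty_{\rm lin}(M)=f^{-1}(M)$.
3. If $0<M<\underline M_N$, then $R^\infty_{\rm lin}(M)<f(M)$.

Moreover, as $N\to\infty$,
$$\sqrt N-o(1)\le\underline M_N\le\overline M_N\le\sqrt N+1+o(1).\tag{19}$$
The interval $f(\overline M_N)<M<\overline M_N$ has length at most $3+o(1)$, and uniformly on it,
$$R^\infty_{\rm lin}(M)=2\sqrt N-1-M+O(N^{-1/2}).\tag{20}$$

**Corollary 1.** For two files, the many-user tradeoff of linear schemes is
$$R^\infty_{\rm lin}(M)=\begin{cases}3-\sqrt{1+4M},&0\le M\le3/4,\\[2pt]7/4-M,&3/4\le M\le1,\\[2pt](2-M)(4-M)/4,&1\le M\le2.\end{cases}$$

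### B. Proof of Theorem 3 and Corollary 1

Let $\mathcal R$ be the set of pairs that are achievable by linear schemes for every $K$. It is convex by memory sharing, and its lower boundary is $R^\infty_{\rm lin}$. By (2), it contains the graph of $f$. By Theorem 1, its points satisfy (9) and (10) with $\varepsilon=0$.

**Lemma 4.** If $(M,R)\in\mathcal R$, then $(R,M)\in\mathcal R$.

*Proof.* Fix $K$. Take a linear scheme for $(M,R)$ with $N^K$ users, and index these users by the vectors $\mathbf e\in[N]^K$. For $k\in[K]$, let $\mathbf d^{(k)}$ be the demand in which each user $\mathbf e$ requests file $e_k$.

Build a scheme for $K$ users as follows. User $k$ caches $X_{\mathbf d^{(k)}}$. On demand $\mathbf e$, the server sends $Z_{\mathbf e}$. User $k$ then runs the decoder of user $\mathbf e$ for the demand $\mathbf d^{(k)}$, which returns $F_{e_k}$.

The new scheme is linear, its memory and load are exchanged, and its error probability is at most $K$ times the original one. ∎

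The next lemma is proved in Appendix D.

**Lemma 5.**

- (i) If $0<M<f(M)$, then $f(f(M))<M$.
- (ii) $\sigma_N\ge2\sqrt{N-1}-1$.
- (iii) As $N\to\infty$, $\underline M_N\ge\sqrt N-o(1)$ and $\overline M_N\le\sqrt N+1+o(1)$.

*Part 1.* The value $q=1-M/N$ is admissible. Letting $K\to\infty$ in (9) gives $R^\infty_{\rm lp}(M)\ge f(M)$. The reverse inequalities are in (2).

*Part 2.* Put $r=f^{-1}(M)\ge\overline M_N$. Since $(r,M)\in\mathcal R$, Lemma 4 gives $(M,r)\in\mathcal R$.

Conversely, let $(M,R)\in\mathcal R$. Then $(R,M)\in\mathcal R$. Apply (9) to this pair with the admissible value $q=1-r/N$:
$$M\ge P(q)+P'(q)\frac{r-R}N.$$
As $P(q)=M$ and $P'(q)>0$, it follows that $R\ge r$.

*Part 3.* Suppose that $R^\infty_{\rm lin}(M)=f(M)$ for some $0<M<\underline M_N$, and put $\alpha=-f'(M)>1$. The convex function $R^\infty_{\rm lin}$ lies below the differentiable function $f$ and touches it at the interior point $M$. Its supporting line there is therefore the tangent to $f$. Since $(f(r),r)\in\mathcal R$, we get
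$$\alpha f(r)+r\ge\alpha M+f(M)\qquad\text{for all }r\in[0,N].\tag{21}$$

Taking $r=M$ gives $f(M)\ge M$. If $f(M)=M$, then $r=M$ minimizes the left side of (21). This is impossible, because the derivative there is $1-\alpha^2\ne0$. Hence $f(M)>M$. Taking $r=f(M)$ now gives $f(f(M))\ge M$, contrary to Lemma 5(i).

*Asymptotics.* Parts 1 and 3 imply $\underline M_N\le\overline M_N$. With Lemma 5(iii), this proves (19). From $f(M)=(N/M-1)\big(1-(1-M/N)^N\big)$ and $\overline M_N=\sqrt N+O(1)$, we obtain
$$\overline M_N+f(\overline M_N)=2\sqrt N-1+O(N^{-1/2}).$$
Together with (19), this gives $\overline M_N-f(\overline M_N)\le3+o(1)$.

Memory sharing between $(\overline M_N,f(\overline M_N))$ and $(f(\overline M_N),\overline M_N)$ gives the upper bound in (20). The lower bound follows from (10) and Lemma 5(ii).

*Two files.* Here $\overline M_2\le1$, $f(1)=3/4$, $f(M)=(2-M)(4-M)/4$ and $f^{-1}(M)=3-\sqrt{1+4M}$. Parts 1 and 2 give the outer pieces of Corollary 1. The segment between $(3/4,1)$ and $(1,3/4)$ is achievable by memory sharing. It is optimal by (10), since $\sigma_2=7/4$. ∎

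### C. Remarks

*a) Small libraries.* The two thresholds are already close for small $N$. They coincide for $N=2$. For $N=3$ we have $\underline M_3=4-\sqrt7>1.354$. The choice $\varphi=(0,\frac1{2q},1)$ satisfies (8) when $q\ge1/2$ and $24q^2-5q\le4$, which gives $\overline M_3<1.424$.

*b) Earlier small-cache schemes.* As $K\to\infty$, the scheme of Tian and Chen [9] attains load $N(1-q)$ with memory $q+(N-1)q^2$. Theorem 3 shows that, for $q\le q_N$, the least memory for this load among linear schemes is $q+q^2+\dots+q^N$. Their scheme therefore meets this limit when $N=2$, and exceeds it when $N\ge3$ and $0<q\le q_N$. We do not claim that Lemma 4 is the only way to attain the limit.

## V. Conclusion

In the many-user limit, the converse for uncoded placement extends to all linear placements once $M\ge\overline M_N$, where $\overline M_N\le\sqrt N+1+o(1)$. This threshold is correct to within $1+o(1)$ files of memory. For linear schemes with $M\le f(\overline M_N)$, the optimal tradeoff is the same curve with memory and load exchanged.

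Three questions remain open here. For $N\ge3$, the converse has an additive error of order $1/K$ at fixed $N$. Also for $N\ge3$, the short middle interval is determined only approximately. Finally, the rearrangement (5) relies on linear placement, and we do not know whether nonlinear placement can lower the limiting load.

## Appendix A: Proof of Lemma 1

Write $\langle A\rangle$ for the random coset $F+A$, and write $X=X_{\mathbf d}$. Then $H(\langle A\rangle)=(N-|A|)B$. If $A\subseteq A'$, then $\langle A'\rangle$ is a function of $\langle A\rangle$. This gives monotonicity, and the range follows from $\rho(L_0)=H(X)/B$.

The pair $(\langle A\rangle,\langle A'\rangle)$ is equivalent to $\langle A\cap A'\rangle$, and each member of the pair determines $\langle A+A'\rangle$. Submodularity of entropy gives
$$H(X,\langle A\rangle)+H(X,\langle A'\rangle)\ge H(X,\langle A\cap A'\rangle)+H(X,\langle A+A'\rangle).$$
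Without $X$, the same relation is an equality by the dimension formula. Subtracting gives (3).

If $A\subseteq U_k$, then $\langle A\rangle$ determines $Z_k$. Also, $(\langle A\rangle,F_{d_k})$ is equivalent to $\langle A^\circ\rangle$. Hence
$$H(X\mid\langle A\rangle)+\delta B\ge H(X,F_{d_k}\mid\langle A\rangle)=(|A|-|A^\circ|)B+H(X\mid\langle A^\circ\rangle),$$
which is (4). ∎

## Appendix B: Proof of Lemma 2

If $G_p^0\supseteq G_p^1\supseteq\cdots$, then (5) gives $G_{p+1}^{l+1}\subseteq G_p^l\subseteq G_{p+1}^l$. So the spaces are nested for every $p$.

Fix $p\in[0:n-1]$ and put $C^l=G_p^l\cap V_{p+1}$, so that $C^0=V_{p+1}$ and $C^{p+1}=\{0\}$. The spaces $G_p^l$ and $C^{l-1}$ have sum $G_{p+1}^l$ and intersection $C^l$. Thus, for $l\in[p+1]$,
$$|G_{p+1}^l|-|G_p^l|=|C^{l-1}|-|C^l|,\qquad\rho(G_{p+1}^l)-\rho(G_p^l)\le\rho(C^{l-1})-\rho(C^l).$$
Summing over $l$ proves (6) by induction on $p$.

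Let $\Phi_p=\sum_{l=1}^p(l-1)|G_p^l|$. Multiplying the dimension identity by $l-1$ and summing gives
$$\Phi_{p+1}-\Phi_p=\sum_{l=1}^p|G_p^l\cap V_{p+1}|.$$

Finally, put $\omega_m=|G_n^m|-|G_n^{m+1}|\ge0$. Then $\sum_m\omega_m=|A|$, $\sum_m m\omega_m=\sum_{l=1}^n|G_n^l|$ and $\sum_m\binom m2\omega_m=\Phi_n$. Since $\Phi_1=0$, this proves (7). ∎

## Appendix C: Proof of Lemma 3

By rank-nullity, $e_i-e_{i+1}$ is the expected normalized dimension of the projection of $A\cap L_i$ onto file $\pi_{i+1}$. For $i\in[s:N-1]$, this can only increase if $L_i$ is replaced by $L_{i-1}$. After that replacement, swapping $\pi_i$ and $\pi_{i+1}$ turns it into $e_{i-1}-e_i$.

Thus $e_{s-1},\dots,e_N$ is a convex sequence, and $e_N=0$. The lower bound in (12) extrapolates its first step. The upper bound is its chord. ∎

## Appendix D: Proof of Lemma 5

**(i)** For $0<M<N$ and $q=1-M/N$, let
$$\Lambda(M)=\frac{N-M}M\cdot\frac{N-f(M)}{f(M)}=\frac{\sum_{i=0}^{N-1}(N-i)q^i}{\sum_{i=0}^{N-1}q^i}.$$
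The derivative of the last expression with respect to $\ln q$ is minus the variance of $i$ under weights proportional to $q^i$. So $\Lambda$ is strictly increasing in $M$.

If $M<f(M)$, then $\Lambda(M)<\Lambda(f(M))$. Cancelling the common factor gives
$$\frac{N-M}M<\frac{N-f(f(M))}{f(f(M))},$$
which means $f(f(M))<M$.

**(ii)** The bound holds for $\sigma_2=7/4$ and $\sigma_3=303/128$. We have $\sigma_j\le j$, and
$$\sigma_{j+1}=j+1-\frac{(2j-\sigma_j)^2}{4j}$$
is increasing in $\sigma_j$ in that range.

Let $j\ge3$ and $z=\sqrt{j-1}\ge4/3$. If $\sigma_j\ge2z-1$, then
$$\sigma_{j+1}\ge2z-1+\frac{4z+3}{4j}\ge2z-1+\frac1z\ge2\sqrt j-1.$$

**(iii)** We have
$$P'(1-M/N)=\frac{N^2}{M^2}\Big(1-(1+M)(1-M/N)^N\Big).$$
For $M=\sqrt N-c$ with fixed $c>0$, this equals $N+2c\sqrt N+O(1)$, which exceeds $N$ for large $N$. The left side is decreasing in $M$, so $\underline M_N>\sqrt N-c$ for large $N$.

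For the upper bound, fix $c>c'>1$ and put
$$\mu=\frac{\sqrt N+c}N,\qquad q=1-\mu,\qquad\gamma=\mu^{-2},\qquad\beta=2c'\mu^{-3}.$$
It suffices to show that $q$ is admissible for large $N$.

First, $ja_j\le\sum_{m\ge1}mq^{m-1}=\gamma$ for all $j$. Next, let $N/2\le j\le N-1$, and split the sum defining $jb_j$ at $m=N^{2/3}$.

- For $m\le N^{2/3}$, we have $j/(j+2-m)\le1+o(1)$ uniformly. Since $\sum_m m(m-1)q^{m-1}=2q\mu^{-3}$, these terms contribute at most $(2+o(1))\mu^{-3}$.
- The other terms contribute at most $N^4q^{N^{2/3}-1}=o(1)$.

Hence $jb_j\le\beta$ for all these $j$ when $N$ is large.

Let $j_0=\lfloor N/2\rfloor$. Put $\psi_j=0$ for $j\le j_0$, and define $\psi_j$ for $j>j_0$ by
$$\gamma\psi_{j-1}+\beta(\psi_j-\psi_{j-1})=j.\tag{22}$$
For large $N$ we have $0<\gamma/\beta=\mu/(2c')<1$. The increments $\Delta_j=\psi_j-\psi_{j-1}$ satisfy $\Delta_{j_0+1}>0$ and $\Delta_{j+1}=(1-\gamma/\beta)\Delta_j+1/\beta$ for $j>j_0$. So $\psi$ is nondecreasing.

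The truncation $\varphi_j=\min(\psi_j,1)$ increases neither the values nor the increments. It therefore satisfies (8). It remains to check that $\varphi_{N-1}=1$.

The sequence $\chi_j=(j+1-\beta/\gamma)/\gamma$ also solves (22), and $\chi_{j_0}=O(1)$. Consequently,
$$\begin{aligned}\psi_{N-1}&=\chi_{N-1}-(1-\gamma/\beta)^{N-1-j_0}\chi_{j_0}\\&=N\mu^2-2c'\mu+O\big(e^{-\Omega(\sqrt N)}\big)\\&=1+\frac{2(c-c')+o(1)}{\sqrt N}.\end{aligned}$$
This exceeds one for large $N$, so $q$ is admissible and $\overline M_N\le\sqrt N+c$. Since $c>1$ was arbitrary, the proof is complete. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020; arXiv:2001.04810.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

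[4] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, 2018.

[6] Z. Chen, P. Fan and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, vol. 10, no. 17, 2016.

[7] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching," *IEEE Trans. Commun.*, vol. 66, no. 10, 2018.

[8] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045, 2026.

[9] C. Tian and J. Chen, "Caching and delivery via interference elimination," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

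[10] K. Zhang and C. Tian, "Fundamental limits of coded caching: From uncoded prefetching to coded prefetching," arXiv:1704.07901, 2017.

[11] D. Cao and Y. Xu, "Characterizing linear memory-rate tradeoff of coded caching: The $(N,K)=(3,3)$ case," arXiv:2005.05548, 2020.

[12] Y. Ma and D. Tuninetti, "Coded caching with linear coded placement: Exact tradeoff for the three user case," in *Proc. Allerton Conf.*, 2023.

[13] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," arXiv:1501.03983, 2015.

[14] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[16] V. R. Aravind, P. Sarvepalli and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471, 2019.
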